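# The Weighted Bootstrap for Semiparametric Regression with Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semiparametric least squares (SLS) estimator of the regression parameter in the accelerated failure time model with current status data, together with its weighted bootstrap. We assume a bounded continuous covariate, Lipschitz densities satisfying lower bounds, and monitoring times that cover the fitted range of the error distribution. The weights have mean one, variance $v$ and an exponential moment. We prove that the bootstrap replicates are asymptotically centred at the true parameter rather than at the estimate. The usual bootstrap approximation therefore fails, but it becomes valid after recentring at the bootstrap mean and dividing by $(1+v)^{4/9}$. The bootstrap mean is polynomially more accurate than the SLS estimator, whose rate is $n^{4/9}$. For $0<v\le1$ its mean absolute error is $n^{-\rho(v)+o(1)}$, where
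$$\rho(v)=\frac1{18}\Big(7+\frac{\pi}{\arccos(-1/(1+v))}\Big).$$
Exponential weights give $\rho=17/36$. For $v>1$ we obtain bounds that do not match, but still exclude a mean absolute error of order $n^{-1/2}$.

*Mathematics Subject Classification:* 62G09, 62G20, 62N02.

*Key words and phrases:* AFT model, bagging, Brownian motion in a cone, current status data, weighted bootstrap.

## 1. Introduction

In a current status study each subject is examined once, and one learns only whether the event of interest has already happened. Tumorigenicity experiments and cross-sectional studies of infection produce data of this kind.

Let $Y$ be the event time, $T$ the monitoring time and $Z\in\mathbb R^d$ a covariate. We observe $X=(T,\delta,Z)$, where $\delta=1\{Y\le T\}$. The accelerated failure time (AFT) model, possibly after a known transformation of time, is
$$Y=\beta_0'Z+\varepsilon,\tag{1}$$
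where $\varepsilon$ has an unknown distribution function $F_0$.

Ma [17] estimates $(\beta_0,F_0)$ by least squares and states three results: a joint rate $n^{1/3}$, asymptotic normality of $\hat\beta$ at rate $\sqrt n$, and validity of the weighted bootstrap. The arguments for the last two differentiate the criterion in $\beta$ at the fitted step function, and later work treats the distribution of $\hat\beta$ as unknown. Murphy, van der Vaart and Wellner [18] obtain the rate $n^{1/3}$ for maximum likelihood, and Balabdaoui, Durot and Jankowski [3] obtain it for least squares. Balabdaoui and Groeneboom [4] describe the true rate as open. Groeneboom and Hendrickx [13, 14] prove $\sqrt n$ limits and bootstrap validity for different estimators, defined by score equations.

The bootstrap is known to fail in cube root problems (Abrevaya and Huang [1]). Averaging bootstrap replicates, or bagging (Breiman [7]), can reduce the variance of nonsmooth procedures (Bühlmann and Yu [8]). Faster rates have been obtained by averaging over a growing number of disjoint subsamples (Banerjee, Durot and Sen [5]; Shi, Lu and Song [20]). Here the law of the weights is fixed, as in [17].

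This article has three aims: (1) to find the limit law of the weighted bootstrap replicates, (2) to find the convergence rate of their mean, and (3) to give a valid bootstrap for the SLS estimator. The limit law of $\hat\beta$ is derived along the way as a benchmark. The main result is (2). The exponent depends on the variance of the weights, and it is governed by the probability that two correlated Brownian motions have nearly the same maximizer.

Section 2 gives the assumptions and results. Section 3 discusses computation and an example, and Section 4 contains concluding remarks. The proofs are in the Appendix.

## 2. Weighted Semiparametric Least Squares Estimator

### 2.1. Estimation

Let $X_1,\dots,X_n$ be i.i.d. observations from (1). Fix an interval $J=[a_1,a_2]$ with $0\le a_1<a_2\le1$. Given weights $w_i$, let $\hat\beta^*$ be any measurable choice of minimizer in $\beta\in\mathbb B$ of
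$$\min_F\sum_{i=1}^n w_i\big(\delta_i-F(T_i-\beta'Z_i)\big)^2,\tag{2}$$
where $F$ ranges over nondecreasing functions with values in $J$. Taking $w_i\equiv1$ gives the SLS estimator $\hat\beta$. For $J=[0,1]$ these are the estimators of [17]. Write $E^*$ for expectation over the weights with the data fixed, and define the bootstrap mean
$$\bar\beta=E^*\hat\beta^*.$$

Put $U=T-\beta_0'Z$ and $\sigma^2=F_0(1-F_0)$. We assume the following.

**(A1)** $\mathbb B$ is compact and $\beta_0$ is an interior point. $Z$ is bounded and gives probability zero to every affine hyperplane. $\varepsilon$ is independent of $(T,Z)$.

**(A2)** There is an interval $I_0=[q_1,q_2]$ with $F_0(q_j)=a_j$ and $0<F_0<1$ on $(q_1,q_2)$. On an open interval $I\supset I_0$, $F_0$ has a Lipschitz derivative $f$, and $f^2\ge c\sigma^2$ for some $c>0$.

**(A3)** Given $Z=z$, $U$ has a density $p(u|z)$ on $I$. Uniformly in $z$, this density is bounded, bounded away from zero and Lipschitz in $u$.

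**(A4)** The weights are i.i.d., nonnegative and independent of the data. They have mean 1, variance $v>0$ and a finite exponential moment.

Conditions A2 and A3 require the monitoring times to cover the fitted range. For $J=[0,1]$ this means that $\varepsilon$ has compact support inside the range of $U$, as in the running example of [13]. For $J\subset(0,1)$, which resembles the truncation in [13], nothing is assumed about the tails. These conditions differ from those of [17], where $F_0$ stays away from 0 and 1 on the whole range of $U$. We do not treat the unrestricted estimator in that setting.

Since $0\le F_0\le1$ and $f$ is Lipschitz, we also have $f^2\le C\sigma^2$ on $I_0$.

### 2.2. Drift and variance calculation

Let $p$ be the density of $U$ on $I$, and let $\mu(q)=E(Z|U=q)$. Let $\nu_q$ be the law of $Z-\mu(q)$ given $U=q$, with covariance matrix $\Sigma_q$. The drift of the limiting criterion is given by the positive definite matrix
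$$A=\int_{I_0}f(q)^2p(q)\Sigma_q\,dq .$$

To describe the noise, fix $q$ and let $\mathcal W$ be white noise with intensity $du\,\nu_q(dz)$. Define
$$W(t,h)=\int\big(1\{u\le t+h'z\}-1\{u\le0\}\big)\mathcal W(du,dz),$$
$$W^\perp(t,h)=W(t,h)-\int W(t+h'z,0)\,\nu_q(dz).$$
The field $W$ has stationary increments, and $W(\cdot,0)$ is a two-sided Brownian motion. The field $W^\perp$ is stationary in $t$ and independent of $W(\cdot,0)$.

Let $\tau(a)$ maximize $W(t,0)-(t-a)^2/2$, and put $c_0=\int P(\tau(a)=\tau(0))\,da$. Let $R$ be an independent two-sided three-dimensional Bessel process with $R(0)=0$. Set
$$\zeta_q(h)=\arg\max_t\Big\{W^\perp(t,h)-\int R(t+h'z)\,\nu_q(dz)\Big\},$$
$$\kappa_q(h)=c_0\,E\int h'z\;\mathrm{sign}(\zeta_q(h)+h'z)\,\nu_q(dz),\qquad \Gamma(h)=\int_{I_0}(f^2p\,\sigma^4)^{2/3}(q)\,\kappa_q(h)\,dq .$$

The Appendix shows that $\Gamma$ is positive off the origin and homogeneous of degree one. It also shows that there is a continuous centred Gaussian process $G$ with $G(0)=0$ and variogram $E(G(y_1)-G(y_2))^2=\Gamma(y_1-y_2)$. Define
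$$\xi=\arg\max_y\{G(y)-y'Ay/2\}.$$
This vector is symmetric and is not almost surely zero. For $d=1$ it is a multiple of Chernoff's variable.

### 2.3. Asymptotic results

Let $d_W$ denote the Wasserstein distance of order one.

**Theorem 1** (Limit law of the replicates). *Under A1–A4, almost surely, the conditional law of $n^{4/9}(\hat\beta^*-\beta_0)$ given the data converges to the law of $(1+v)^{4/9}\xi$. Also, the law of $n^{4/9}(\hat\beta-\beta_0)$ converges to that of $\xi$. Both limits hold in $d_W$ and for all moments.*

The replicates are centred at $\beta_0$, and to first order their law does not depend on the data. Their mean is therefore more accurate than $\hat\beta$. The main theorem says by how much. Put
$$r=\frac1{1+v},\qquad\gamma=\frac{\pi}{\arccos(-r)}-1\in(0,1),\qquad\rho(v)=\frac49+\frac\gamma{18}.$$

**Theorem 2** (Convergence rate of the bootstrap mean). *Assume A1–A4. If $v\le1$, then*
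$$E|\bar\beta-\beta_0|=n^{-\rho(v)+o(1)}.$$
*If $v>1$, then $n^{-\rho(v)-o(1)}\le E|\bar\beta-\beta_0|\le n^{-17/36+o(1)}$.*

The function $\rho$ increases from $4/9$ to $1/2$, and $\rho(1)=17/36$.

The mechanism is as follows. The fine fluctuations of the criterion come from observations near the jumps of the fitted $F$. Two weightings share these fluctuations only where their jumps lie within about $n^{-4/9}$ of each other. For a given jump this has probability about $n^{-\gamma/9}$, where $\gamma$ comes from the exit time of planar Brownian motion from a cone. The identity (6) in the Appendix makes this link exact in the Gaussian limit.

### 2.4. Inference

**Theorem 3** (Validity of the corrected weighted bootstrap). *Under A1–A4, almost surely, the $d_W$ distance between the conditional law of*
$$\Big(\frac n{1+v}\Big)^{4/9}(\hat\beta^*-\bar\beta)$$
*and the law of $n^{4/9}(\hat\beta-\beta_0)$ tends to zero. Both covariance matrices tend to $\mathrm{Cov}(\xi)$. In contrast, the conditional law of $n^{4/9}(\hat\beta^*-\hat\beta)$ has no nonrandom weak limit in probability.*

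For $d=1$ the limit has a positive density. Quantiles of $(1+v)^{-4/9}(\hat\beta^*-\bar\beta)$ then give asymptotically exact confidence intervals around $\hat\beta$. Dividing the bootstrap variance by $v$, as in [17], misstates the variance of $\hat\beta$ by the limiting factor $(1+v)^{8/9}/v$.

## 3. Computation and an Example

Each replicate is computed as in [17], by a search over $\beta$ combined with the pool-adjacent-violators algorithm. By Theorem 1, the average of $n^{1/9}$ or more replicates differs from $\bar\beta$ by $O_p(n^{-1/2})$.

In the example of [13], $T$ and $Z$ are independent and uniform on $(0,2)$, and $\beta_0=1/2$. The error density is $384(u-0.375)(0.625-u)$ on $[0.375,0.625]$. Conditions A1–A3 hold with $J=[0,1]$ and $I=(0,1)$. The theorems give the following values.

| Weights | $v$ | $\rho(v)$ | $(1+v)^{8/9}/v$ |
|---|---|---|---|
| Uniform on $(0,2)$ | $1/3$ | $0.461$ | $3.87$ |
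| Exponential, Poisson, or $2\times$Bernoulli$(1/2)$ | $1$ | $17/36$ | $1.85$ |

These values are asymptotic. We report no simulations.

## 4. Concluding Remarks

Under A1–A4 the weighted bootstrap supports inference for the SLS estimator once its centre and scale are changed. Its mean improves on that estimator by a power of $n$, but does not attain the rate of the score estimators of [13].

We have not determined the exponent for $v>1$. The obstacle is the error $n^{-1/18}$ in the Gaussian approximation (13). Discrete covariates are also left open.

## Appendix

Several ideas are borrowed. Gaussian interpolation for maximizers under correlated noise is developed in Chatterjee [9], and the comparison of smoothed maxima in Chernozhukov, Chetverikov and Kato [10]. The Bessel limit at a Brownian maximum is used by Asmussen, Glynn and Pitman [2]. Two-sided cone estimates appear in Evans [12]. The shear in Technical tool 2 is a version of the tilt symmetry used for random interfaces.

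**Conventions.** An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $V\lesssim b_n$, or $V=\tilde O(b_n)$, if $|V|\le n^{o(1)}b_n$. Here the $o(1)$ is deterministic and uniform in the free indices, and the bound is meant w.o.p. when $V$ is random. All sums below have polynomially bounded moments. Exceptional events can therefore be ignored inside $E$ and, by Markov's inequality, inside $E^*$.

Put $L=n^{-1/3}\log n$. Technical tools 1, 2 and 4 allow $w_i\equiv1$, that is, $v=0$. Unless stated otherwise, the sample size is Poisson with mean $n$. It equals $n$ with probability at least $cn^{-1/2}$, so w.o.p. statements pass to samples of size $n$.

We use two standard inequalities. First, for a VC class of sets $D$, w.o.p. and uniformly in $D$,
$$\Big|\sum w_i1_D(X_i)-nP(D)\Big|\le C\big(\sqrt{nP(D)}\log n+\log^2n\big).\tag{3}$$
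This is the relative VC inequality, followed by Bernstein's inequality for the weights on each of polynomially many subsets. It remains true with $nP$ replaced by any intensity of mass $O(n)$.

Second, cut $I_0$ into $O(1/L)$ blocks of length of order $L$. Call a variable attached to a block *local* if it depends only on points with $U$ within $CL$ of that block. Local variables split into boundedly many independent families. If they are bounded by $b\ge1/n$ w.o.p., then truncation and Hoeffding's inequality give
$$\Big|\sum_j(V_j-EV_j)\Big|\le bL^{-1/2}\log n\quad\text{w.o.p.}\tag{4}$$

For $q\in I_0$ and a large constant $C_1$, define
$$S_q(t,h)=\sum w_i(\delta_i-F_0(q))\big[1\{U_i>q+t+h'(Z_i-\mu(q))\}-1\{U_i>q\}\big],$$
$$M_q(h)=\max_{|t|\le C_1L}S_q(t,h),\qquad M(h)=\int_{I_0}M_q(h)f(q)\,dq .$$
Thus $M$ is a sum of local variables. For $|t|\le CL$ and $|h|\le L$, A2 and A3 give
$$ES_q(t,h)=-\tfrac n2f(q)p(q)\,(t^2+h'\Sigma_qh)+O(\log^3n).\tag{5}$$

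**Technical tool 1** (Localization). *The following hold w.o.p., with $h,h_1,h_2$ in the ball of radius $L$.*

(a) *$\hat\beta^*-\beta_0$ lies in this ball and maximizes $M$ there.*

(b) $|M_q(h_1)-M_q(h_2)|\le(1+\sqrt{n|h_1-h_2|})\log^Cn$.

(c) $E[M(h)-M(0)]=-nh'Ah/2+O(\log^3n)$.

(d) $|\hat\beta^*-\beta_0|\le n^{-4/9}\log^Cn$.

*Proof.* (a) Let $g=F(U-h'Z)$ be a candidate fit, and let $g_0$ be $F_0(U)$ clipped to $J$. Passing from $g_0$ to $g$ reduces half the weighted sum of squares by
$$\int_J\sum w_i(\delta_i-a)\big(1\{g(X_i)>a\}-1\{g_0(X_i)>a\}\big)\,da .$$
The level sets are half-spaces. By (3) and Jensen's inequality, this gain is at most
$$-\tfrac n2\|g-g_0\|_2^2+C\sqrt{n\|g-g_0\|_1}\log n+C\log^2n .$$
Hence the optimal fit has $\|g-g_0\|_1=o(L)$. Integrating over level sets and using A1 and A3,
$$\|g-g_0\|_1\ge c\inf_tE\min(|t+h'Z|,1)\ge c|h|.$$
For the last step, compare $Z$ with an independent copy. Thus $|\hat\beta^*-\beta_0|\le L$.

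For fixed $h$, the weighted isotonic regression maximizes the integrand in the gain for all $a$ simultaneously [19]. The profile gain is therefore $\int_{I_0}\sup_tS_q(t,h)f(q)\,dq$.

To localize $t$, consider the slab between the thresholds $C_1L/4$ and $t\ge C_1L/2$. It has probability at least $cL$, and $U\ge q+C_1L/8$ on it. If $F_0(q+C_1L/8)=1$, all its labels $\delta_i$ equal one. Otherwise apply (3) to each label separately. On the scale $\arcsin\sqrt{\cdot}$, the weighted mean label is within $C\log n/\sqrt{nL}=o(L)$ of its population value. By A2, the population value exceeds that of $F_0(q)$ by at least $cL$ on this scale.

In both cases $S_q(t,h)\le S_q(C_1L/4,h)$. Negative $t$ is symmetric, so the supremum is attained in $|t|\le C_1L/2$.

(b) Apply (3) to $S_q(t,h_1)-S_q(t,h_2)$. Its mean is $O(nL|h_1-h_2|)$, which is within the stated bound.

(c) Put $V=U-h'(Z-\mu(q))$. For $|u-q|\le CL$, the Lipschitz properties of $f$, $p(\cdot|z)$ and $\mu$ give
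$$P(V\le u)=P(U\le u)+O(L^2),\qquad E(\delta|V=u)=F_0(u)+O(L^2).$$
Transform $V$ and $U$ by their own distribution functions, measured from $q$. Both samples become Poisson processes of rate $n$, and their label probabilities differ by $O(L^2)$.

Couple them with equal positions and weights. The expected weight of the mismatched labels in the window is $O(nL^3)$. By the localization in (a), $E[M_q(h)-S_q(0,h)]=EM_q(0)+O(\log^3n)$. Now use (5) and integrate.

(d) Apply (4) on a grid of mesh $1/n$, using (b) for the block bounds and between grid points. With (c), this gives
$$M(h)-M(0)\le-cn|h|^2+(1+n^{1/3}|h|^{1/2})\log^Cn .$$
The left side is nonnegative at the maximizer. ∎

Define
$$\mathbb G(y)=n^{-1/9}\big\{M(n^{-4/9}y)-M(0)-E[M(n^{-4/9}y)-M(0)]\big\},\qquad\xi^*=n^{4/9}(\hat\beta^*-\beta_0).$$
From now on, arguments of $\mathbb G$ lie in a ball of arbitrary radius $n^{o(1)}$. By (b), each block contributes $\tilde O(n^{-1/6})$ to $\mathbb G$ in supremum norm. Passing to a grid of mesh $1/n$ changes $\mathbb G$ by $\tilde O(n^{-1/9})$.

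Let $\mathcal Y$ be a closed ball about the origin of radius $\log^Cn$. We take $C$ so large that $\xi^*\in\mathcal Y/2$ w.o.p.

**Technical tool 2** (Fixed sample size and stationarity).

(a) *Take the Poisson sample and the sample of size $n$ as initial segments of one sequence. Then $\xi^*$, computed from the latter, maximizes $\mathbb G(y)-y'Ay/2$ over $\mathcal Y$ to within $\tilde O(n^{-1/9})$.*

(b) *For each $x$ there is a second Poisson sample with the same law, whose process $\mathbb G^\circ$ satisfies*
$$\sup_y|\mathbb G(x+y)-\mathbb G(x)-\mathbb G^\circ(y)|\lesssim n^{-1/9}.$$
*Given both unweighted samples, the weights within each are i.i.d. with their original law.*

*Proof.* (a) Start with a Poisson sample of mean $n-n^{5/9}$, and add a Poisson number of points with integer mean $k\le2n^{5/9}$. By (3), each $M_q$ changes by $\tilde O(n^{1/9})$. By (4) and Technical tool 1(b, c), $M(h)-M(0)$ changes by $\tilde O(1)$ uniformly in $h$.

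Conditioning on the added number gives the same bound when exactly $k$ points are added. Take a union over $k$. Both of our samples are w.o.p. extensions of this kind, so (a) follows from Technical tool 1(a, c).

(b) Put $h_0=n^{-4/9}x$, and replace each $U_i\in I$ by $U_i-h_0'(Z_i-\mu(U_i))$. Since $\mu$ is Lipschitz, the half-spaces defining the new $S_q(t,h)$ differ from those defining $S_q(t,h_0+h)-S_q(0,h_0)$ on sets of probability $O(|h_0|L)$. By (3), the two sums differ by $\tilde O(n^{1/9})$.

The shear moves $u$ by $O(|h_0|)$ and has derivative $1+O(|h_0|)$. Near $I_0$ it therefore changes the intensity by at most $Cn|h_0|\,du\,P_Z(dz)$ for each label. Restore the original intensity by independent thinning and by adding new points, without looking at the weights. Call the result the second sample.

This step changes the centred sums by $\tilde O(\sqrt{n|h_0|L}+1)=\tilde O(n^{1/9})$. By (5) the means agree to the same order. Hence
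$$M_q(h_0+h)-M_q(h_0)=M_q^\circ(h)-M_q^\circ(0)+\tilde O(n^{1/9}).$$
The construction is local, so (4) on a grid finishes the proof. ∎

Now fix $q$ and any $r\in(0,1]$. Let $W^1,W^2$ be copies of $W$ generated by white noises with correlation $r$. Let $m^j(a,h)$ and $\tau^j(a,h)$ be the maximum and the maximizer of $W^j(t,h)-(t-a)^2/2$.

The maximizer is almost surely unique, as for any continuous Gaussian process with nondegenerate increments [16, Lemma 2.6]. The Brownian maximal inequality gives $P(|\tau^j(a,h)-a|>x)\le Ce^{-cx^3}$.

The variables $D^j(a)=m^j(a,h)-m^j(a,0)$ are centred and stationary in $a$. Put
$$\kappa_{q,r}(h)=\int E[D^1(0)D^2(a)]\,da .$$

**Technical tool 3** (Covariance of Gaussian maxima).

(a) *For $0<|h|\le1$, $0\le E[D^1(0)D^2(a)]\le C|h|e^{-c|a|^3}$ and $|\nabla\kappa_{q,r}(h)|\le C$.*

(b) *$\kappa_q$ is homogeneous of degree one, and is positive and continuously differentiable off the origin. As $h\to0$, $\nabla\kappa_{q,1}(h)-\nabla\kappa_q(h)\to0$.*

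(c) *Let $r<1$. As $h\to0$, $|\nabla\kappa_{q,r}(h)|\le|h|^{\gamma-o(1)}$ uniformly in $q$. For each $q$ and each unit vector $e$, $\kappa_{q,r}(\epsilon e)\ge\epsilon^{1+\gamma+o(1)}$ as $\epsilon\downarrow0$.*

*Proof.* (a) Put $V(t,h)=\int|t+h'z|\,\nu_q(dz)$, and let
$$b(t,h)=\nabla_hV(t,h)=\int z\,\mathrm{sign}(t+h'z)\,\nu_q(dz).$$
By A1, $b$ is bounded and is continuous for $h\ne0$. Since $\nu_q$ is centred, $b(t,h)=0$ for $|t|>C|h|$, and $h'b(t,h)\ge0$. If $-t$ is a median of $h'z$, then $h'b(t,h)=V(t,h)>0$.

Let $\Theta_a(h)=\tau^2(a,h)-\tau^1(0,0)$. We claim that
$$\nabla\kappa_{q,r}(h)=r\int E\,b(\Theta_a(h),h)\,da .\tag{6}$$
For large $N$, let
$$H(h)=E\big[\{m^1(0,0)-W^1(N,0)\}\{m^2(a,h)-W^2(-N,h)\}\big].$$
The two factors are maxima of Gaussian processes, in $s$ and $t$ say, whose marginal laws do not depend on $h$. Their cross-covariance is
$$\tfrac r2\{V(-N-s,h)+V(t-N,h)-V(t-s,h)-V(-2N,h)\}.$$

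Replace the maxima by smoothed maxima over finite grids, and apply the Gaussian identity $dE\phi=\frac12\sum d\Sigma_{ij}\,E\partial_{ij}\phi$. In the limit, the gradients of the smoothed maxima become point masses at the maximizers. Thus
$$\nabla H(h)=-\tfrac r2E\,b(\Theta_a(h),h)+o(1)\qquad(N\to\infty),$$
uniformly in $0<|h|\le1$.

The differences $W^j(\pm N,h)-W^j(\pm N,0)$ depend only on the noise near $\pm N$. Stationarity of increments therefore gives
$$E[D^1(0)D^2(a)]=\lim_N\{2H(0)-H(h)-H(-h)\}.$$
Integrating the gradient along rays proves nonnegativity and the bound in $a$. Integrating over $a$ and using the symmetry $(t,h)\mapsto(-t,-h)$ gives (6), and hence the bound on the gradient.

(b) Let $r=1$. On $\{\tau(a)\ne\tau(0)\}$, the integrand in (6) tends to zero in probability.

Put $X(t)=W(t,0)-(t-a)^2/2$. Up to an additive constant,
$$W(t,h)-(t-a)^2/2=W^\perp(t,h)+\int X(t+h'z)\,\nu_q(dz).$$
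A Brownian path on an interval splits at its maximum into two conditionally independent meanders [11]. A meander is absolutely continuous with respect to the three-dimensional Bessel process [15]. With Girsanov's theorem, it follows that the law of $X(\tau(a))-X(\tau(a)+\cdot)$ on $[-1,1]$, restricted to $\{\tau(a)=\tau(0)\}$, has a density with respect to the law of $R$. The field $W^\perp(\tau(a)+\cdot,\cdot)$ is independent of $X$ and has the law of $W^\perp$.

The maximizer $\zeta_q(h)$ exists because $R(t)\ge|t|^{1/3}$ for large $|t|$, whereas $W^\perp$ grows at most logarithmically. It is unique by [16], applied given $R$, and hence continuous in probability in $h\neq 0$. By scaling, $\zeta_q(\epsilon h)$ has the law of $\epsilon\zeta_q(h)$.

As $h\to0$, both $\tau^2(a,h)-\tau(a)$ and $\zeta_q(h)$ tend to zero in probability. With probability tending to one, they can therefore be computed from an arbitrarily short fixed interval about zero. The conditional expectation of the above density, given $R$ on that interval, tends in $L_1$ to $P(\tau(a)=\tau(0))$ as the interval shrinks. This follows from reverse martingale convergence and Blumenthal's zero-one law.

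Dominated convergence in (6) now gives
$$\nabla\kappa_{q,1}(h)-c_0E\,b(\zeta_q(h),h)\to0 .$$
The second term is continuous and homogeneous of degree zero. Integration shows that $\kappa_{q,1}(\epsilon\,\cdot)/\epsilon\to\kappa_q$, and that this term is $\nabla\kappa_q$.

For positivity, note that $R(t)/|t|\to\infty$ as $t\to0$. Almost surely $\tau(a)=\tau(0)$ for all small $a$, so $c_0>0$. Next take $C$ and then $N$ large. With positive probability the following all hold:

- $|R(t)-N|t||\le1$ for $|t|\le C$;
- $R(t)\ge\frac12NC^{2/3}|t|^{1/3}$ for $|t|>C$;
- $|W^\perp(t,h)|\le\sqrt N(1+|t|)^{1/3}$ for all $t$.

On this event $-\zeta_q(h)$ is close to a median of $h'z$, where $h'b>0$.

(c) We use the exit time estimate for a planar cone [6]. Standard Brownian motions with correlation $r$ satisfy
$$P\big(B^1(t)\le x,\ B^2(t)\le x\text{ for }0\le t\le1\big)\asymp x^{\pi/\arccos(-r)}=x^{1+\gamma},\qquad x\downarrow0.\tag{7}$$
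Put $\epsilon=|h|$ and $\ell=\log(1/\epsilon)$. Let $X^1(t)=W^1(t,0)-t^2/2$ and $X^2(t)=W^2(t,0)-(t-a)^2/2$.

*Upper bound.* By (6), it suffices to bound $\int P(|\Theta_a(h)|\le C\epsilon)\,da$. Up to errors smaller than every power of $\epsilon$, we may restrict $a$ and the maximizers to $[-\ell^{2/5},\ell^{2/5}]$. We may also assume that the fields oscillate there by at most $\ell\sqrt\epsilon$ over distances $C\epsilon$.

The event then implies that, for one of $O(\ell/\epsilon)$ points $t_0\in\epsilon\mathbb Z$,
$$X^j(t)-X^j(t_0)\le C\ell\sqrt\epsilon\qquad(|t-t_0|\le1,\ j=1,2).$$
Without drift this has probability $\epsilon^{1+\gamma-o(1)}$, by (7) on both sides of $t_0$. Every fixed moment of the Girsanov density is at most $\exp(C\ell^{4/5})=\epsilon^{-o(1)}$. Hölder's inequality gives the same exponent with drift. Sum over $t_0$.

*Lower bound.* Let $h=\epsilon e$, $|a|\le1$ and $t_0\in\epsilon\mathbb Z\cap[0,1]$. Let $C_0$ bound $|z|$ on the support of $\nu_q$. Put $N=\log\ell$ and
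$$\phi(t)=\min\{|t|,\sqrt{3C_0|t|}\},\qquad\bar\phi(t)=\int\phi(t+e'z)\,\nu_q(dz).$$
The minimizers of $\bar\phi$ are the negatives of the medians of $e'z$. Rescale the fields as
$$\tilde W^j(t,y)=\epsilon^{-1/2}\{W^j(t_0+\epsilon t,\epsilon y)-W^j(t_0,0)\}.$$
Consider three events.

1. For $|t|\le2\ell^2$ and $j=1,2$, $|\tilde W^j(t,0)+N\phi(t)|\le\sqrt{N(1+|t|)}$. For $|t|\le\ell^2$, the same bound holds for $\tilde W^2(t,e)+N\bar\phi(t)$.
2. Starting at $t_0\pm2\epsilon\ell^2$ and moving outward a distance $t$, the increments of $X^1$ and $X^2$ are at most $\sqrt\epsilon$ for $t\le1$, and at most $-t$ for $t\ge1$.
3. For all $t$, $|W^2(t,h)-W^2(t,0)|\le\ell\sqrt\epsilon\,(1+|t|)$.

The first event has probability tending to one after both rescaled white noises are shifted by $-N\phi'(u)$ on $|u|\le2\ell^2$. This shift has squared Cameron–Martin norm $O(\log^3\ell)$. So the event has probability $\epsilon^{o(1)}$.

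The second event is independent of the first. By Slepian's inequality, its constraints for $t\le1$ and for $t\ge1$ are positively correlated. The latter have probability at least $c$. By (7), Girsanov's theorem and Hölder's inequality, the event has probability at least $\epsilon^{1+\gamma+o(1)}$.

The third event fails with probability smaller than every power of $\epsilon$.

On the intersection, both $\tau^1(0,0)$ and $\tau^2(a,h)$ lie within $\epsilon\ell^2$ of $t_0$, because further out the two objective functions are below their values at $t_0$ by $cN\ell\sqrt\epsilon$. Inside this range the rescaled parabolas are $o(1)$. The first event then forces $(\tau^1-t_0)/\epsilon=o(1)$, and puts $(\tau^2-t_0)/\epsilon$ within $o(1)$ of a minimizer of $\bar\phi$. Hence $e'b(\Theta_a(h),h)\ge c$.

The intersections for different $t_0$ are disjoint, and $e'b(\cdot,h)\ge0$ everywhere. So (6) gives $e'\nabla\kappa_{q,r}(\epsilon e)\ge\epsilon^{\gamma+o(1)}$. Integrate in $\epsilon$. ∎

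Return to $r=1/(1+v)$, and put $\eta=E^*\mathbb G$. Define
$$s_q=\Big(\frac{(1+v)\sigma^2(q)}{np(q)f(q)^2}\Big)^{1/3}\asymp n^{-1/3},\qquad\epsilon_q=\frac{n^{-4/9}}{s_q}\asymp n^{-1/9},$$
$$\Gamma_{n,\varrho}(y)=(1+v)^{4/3}\int_{I_0}(f^2p\,\sigma^4)^{2/3}(q)\,\frac{\kappa_{q,\varrho}(\epsilon_qy)}{\epsilon_q}\,dq,\qquad\varrho\in\{r,1\}.$$

**Technical tool 4** (Covariance of the criterion). *We have*
$$E(\mathbb G(y_1)-\mathbb G(y_2))^2=\Gamma_{n,1}(y_1-y_2)+\tilde O(n^{-1/9}),$$
$$E(\eta(y_1)-\eta(y_2))^2=\Gamma_{n,r}(y_1-y_2)+\tilde O(n^{-1/9}).$$
*The second right side also bounds the sum of the variances of the block contributions to $\eta(y_1)-\eta(y_2)$.*

*Proof.* Attach two independent weights to each point. The second left side is the covariance of the increments of $\mathbb G$ under the two weightings. For the first, use one weight twice.

Put $h_j=n^{-4/9}y_j$. The increments of $M_q$ and $M_{\tilde q}$ are independent unless $|q-\tilde q|\le CL$. For such a pair we make three approximations.

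First, by (3), the centred $S_{\tilde q}(t,h_j)$ equals the centred $S_q(t+\tilde q-q,h_j)-S_q(\tilde q-q,0)$ up to $\tilde O(n^{1/9})$. By (5), the mean of $S_{\tilde q}(t,h_j)$ is $-nf(q)p(q)t^2/2+\tilde O(n^{1/9})$.

Second, freeze the intensity in the window at its value at $u=q$. The points added or deleted have total intensity $O(nL^2)$, so the centred sums change by $\tilde O(n^{1/6})$. Extend the frozen process to the whole line. Its law is invariant under $u\mapsto u-h_2'(z-\mu(q))$, so we may replace $(h_1,h_2)$ by $(h,0)$, where $h=h_1-h_2$.

Third, round $h'(z-\mu(q))$ to multiples of $n^{-4/9-1/4}$. This leaves $\tilde O(n^{1/4})$ classes and changes the centred sums by $\tilde O(n^{11/72})$. The same rounding bound holds for the Gaussian field with matching covariance.

For each class and label, the cumulative weights form a compound Poisson process with a fixed jump law. Zaitsev's theorem [21] couples the first $n$ partial sums of i.i.d. vectors having an exponential moment with Gaussian sums of the same mean and covariance. The maximal error exceeds $C\log n+x$ with probability at most $Ce^{-cx}$. After a change of time to unit rate, each centred process is therefore within $\tilde O(1)$ of a Brownian motion. Its coordinates have variance $1+v$ and correlation $\varrho$.

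These errors are centred and independent across classes. By Hoeffding's inequality on a grid in $t$, they sum to $\tilde O(n^{1/8})$.

Combining the three steps and rescaling gives, jointly for the two levels and weightings,
$$M_{\tilde q}(h_1)-M_{\tilde q}(h_2)=\{np(q)\sigma^2(q)(1+v)s_q\}^{1/2}\,D^j\Big(\frac{\tilde q-q}{s_q}\Big)+\tilde O(n^{1/6}).$$
Here $D^j$ is evaluated at $h/s_q$. The Gaussian maximizers lie in the window w.o.p.

Both sides are $\tilde O(n^{5/18})$, so the covariances differ by $\tilde O(n^{4/9})$. Integrating against $n^{-2/9}f(q)f(\tilde q)$ over $|q-\tilde q|\le CL$ gives the error $\tilde O(n^{-1/9})$. Replacing $f(\tilde q)$ by $f(q)$ and extending the inner integral to the line cost less, by Technical tool 3(a). The main term is $\Gamma_{n,\varrho}$.

For the last assertion, restrict the integral to pairs in the same block, and use the nonnegativity in Technical tool 3(a). ∎

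For $v>0$, put $\alpha=n^{-\gamma/18}$. Technical tool 3(c) gives $\Gamma_{n,r}(y)\lesssim\alpha^2|y|$. Bernstein's inequality for the independent families of blocks, applied on a grid, yields
$$|\eta(y_1)-\eta(y_2)|\lesssim\alpha|y_1-y_2|^{1/2}+n^{-1/18}.\tag{8}$$
For a fixed unit vector $e$, Technical tool 3(c) and Fatou's lemma give
$$\Gamma_{n,r}(te)\ge n^{-o(1)}\alpha^2t\quad\text{uniformly in }1\le t\le n^{1/10}.\tag{9}$$

Put $\Gamma_n=\Gamma_{n,1}-\Gamma_{n,r}$ if $v>0$, and $\Gamma_n=\Gamma_{n,1}$ if $v=0$. This is a variogram, because
$$\kappa_{q,1}-\kappa_{q,r}=\lim_N\frac1{2N}E\Big(\int_0^N(D^1-D^2)\,da\Big)^2,$$
and similarly for $\kappa_{q,1}$. Technical tool 3 and dominated convergence give
$$\sup_{0<|y|\le n^{1/10}}|\nabla\Gamma_n(y)-(1+v)^{4/3}\nabla\Gamma(y)|\to0.\tag{10}$$
In particular $\Gamma$ is a variogram, and $\Gamma_n(y)\asymp|y|$ in this range.

Let $G_n$ be a continuous centred Gaussian process with $G_n(0)=0$ and variogram $\Gamma_n$. For a deterministic bounded function $g$, put
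$$\Psi(g)=E\sup_{y\in\mathcal Y}\{G_n(y)-y'Ay/2+g(y)\}.$$
Let $\xi_n$ be the maximizer when $g=0$. By symmetry, $E\xi_n=0$.

**Technical tool 5** (Stability). *Let $n^{-1/2}\le\theta\le1$, and suppose $|g(y_1)-g(y_2)|\le\theta|y_1-y_2|^{1/2}+\theta^2$ on $\mathcal Y$. Then*
$$0\le\Psi(g)-\Psi(0)-Eg(\xi_n)\lesssim\theta^2.\tag{11}$$

*Proof.* The left inequality follows by evaluating at $\xi_n$. For the right one, replace $g$ by $\inf_{y_1}\{g(y_1)+\theta|\cdot-y_1|^{1/2}\}$. This changes $g$ by at most $\theta^2$ and removes the additive term from the hypothesis.

Let $\xi_g$ be the perturbed maximizer. The middle expression in (11) is at most $\theta E|\xi_g-\xi_n|^{1/2}$. Summing over dyadic $x\ge\theta^2$, it suffices to prove
$$P(x<|\xi_g-\xi_n|\le2x)\lesssim\theta.\tag{12}$$
On this event, $X(y)=G_n(y)-y'Ay/2$ comes within $2\theta\sqrt x$ of its maximum at a distance greater than $x$ from $\xi_n$.

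Choose $z$ with $|z|=c_1x$, and partition $\mathcal Y$ by a cubic grid into cells $Q$ of diameter at most $c_2|z|$. Here $c_1,c_2$ are small constants. Fix $y_0\in Q$, and put $Q^{\rm far}=\{y\in\mathcal Y:|y-y_0|\ge x/2\}$. Cells with empty $Q^{\rm far}$ can be ignored.

Up to an additive constant, the covariance of $G_n(y)$ with $2G_n(y_0)-G_n(y_0+z)-G_n(y_0-z)$ is half of
$$\Gamma_n(y-y_0+z)+\Gamma_n(y-y_0-z)-2\Gamma_n(y-y_0).$$
On $Q$ this is at least $\Gamma_n(z)$, since $\Gamma_n$ is Lipschitz. On $Q^{\rm far}$ it is at most $\Gamma_n(z)/2$, by (10) and because $\nabla\Gamma$ is continuous and homogeneous of degree zero.

Let $N$ be this second difference of $G_n$, standardized, and condition on the part of $G_n$ independent of $N$. Then $H_Q=\sup_QX-\sup_{Q^{\rm far}}X$ increases in $N$ with slope at least $c\sqrt x$. The normal hazard rate is at most $C\log n$ on $(-\infty,\log n]$. Hence
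$$P(0\le H_Q\le2\theta\sqrt x)\le C\theta\log n\;P(H_Q>0)+P(N>\log n).$$
If $H_Q>0$, then $|\xi_n-y_0|<x/2$, which holds for boundedly many cells. There are polynomially many cells in all. Summing over them proves (12). ∎

**Proof of Theorem 1.** Let $v>0$, and define
$$\Psi^*(g)=E^*\sup_{y\in\mathcal Y}\{\mathbb G(y)-y'Ay/2+g(y)\}.$$
We first show that, uniformly over 1-Lipschitz $g$,
$$\Psi^*(g)=\Psi(\eta+g)+\tilde O(n^{-1/18}),\tag{13}$$
where $\eta$ is held fixed on the right.

Given the data, $\mathbb G-\eta=\sum_jV_j$ is a sum of centred block terms with finite-range dependence, and $E^*\|V_j\|_\infty^3\lesssim n^{-1/2}$. Its conditional covariance at two points is a sum of local variables of size $\tilde O(n^{-1/3})$. By (4) and Technical tool 4, it is within $\tilde O(n^{-1/9})$ of the covariance of $G_n$, uniformly on a grid of mesh $1/n$.

On that grid let $\phi_\lambda(x)=\lambda^{-1}\log\sum_ye^{\lambda x_y}$. It is within $C\log n/\lambda$ of the maximum. The absolute sums of its second and third partial derivatives are at most $2\lambda$ and $6\lambda^2$. Differentiate in $t$ the conditional expectation of $\phi_\lambda$ at
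$$\sqrt t\,\textstyle\sum_jV_j+\sqrt{1-t}\,G_n+\eta+g-y'Ay/2.$$

Let $V_j^+$ be the sum of the blocks in the dependence neighbourhood of $j$. Expand $\nabla\phi_\lambda$ about the point with $V_j^+$ removed. Then decouple the Hessian from $(V_j,V_j^+)$ by removing the neighbours of those blocks. This gives
$$E^*[V_j\cdot\nabla\phi_\lambda]=\sqrt t\,\big\langle E^*(V_j\otimes V_j^+),E^*\nabla^2\phi_\lambda\big\rangle+\tilde O(t\lambda^2n^{-1/2}).$$
Sum over $j$, and use Gaussian integration by parts for $G_n$. The total error is
$$\tilde O\big(\lambda^{-1}+\lambda n^{-1/9}+\lambda^2n^{-1/6}\big).$$
Taking $\lambda=n^{1/18}$ proves (13).

Put $\theta=\max(\alpha,n^{-1/36})$, and let $g$ be 1-Lipschitz with $g(0)=0$. By Technical tool 2(a),
$$\theta E^*g(\xi^*)\le\Psi^*(\theta g)-\Psi^*(0)+\tilde O(n^{-1/9}).$$
By (8), Technical tool 5 applies to both $\eta$ and $\eta+\theta g$, with $\theta n^{o(1)}$ in place of $\theta$. Together with (13), it bounds the right side by $\theta Eg(\xi_n)+\tilde O(\theta^2)$. Taking the supremum over $g$,
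$$d_W\big(\mathcal L(\xi^*\mid\text{data}),\mathcal L(\xi_n)\big)\lesssim\max(\alpha,n^{-1/36}).\tag{14}$$

By (10), $G_n$ converges weakly to $(1+v)^{2/3}G$ on compact sets. Since $\Gamma_n(y)\le C|y|$, the inequalities of Dudley and Borell give $P(|\xi_n|>x)\le Ce^{-cx^3}$. By the argmax theorem and the homogeneity of $\Gamma$, $\xi_n$ converges in law to $(1+v)^{4/9}\xi$, with all moments.

The bound (14) holds w.o.p., so the Borel–Cantelli lemma gives almost sure convergence. Moments transfer because (14) is polynomially small and $\mathcal Y$ has logarithmic radius.

For $\hat\beta$, repeat the argument with $w_i\equiv1$, with $E$ in place of $E^*$ and zero in place of $\eta$ and $\alpha$. ∎

**Proof of Theorem 2.** Put $\bar\xi=E^*\xi^*=n^{4/9}(\bar\beta-\beta_0)$.

*Upper bound.* Since $E\xi_n=0$, (14) gives $|\bar\xi|\lesssim\max(n^{-\gamma/18},n^{-1/36})$. We have $\gamma\le1/2$ exactly when $v\le1$. Both upper bounds follow.

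*Lower bound.* Define
$$\Phi(x)=E^*\sup_{y\in\mathcal Y}\{\mathbb G(x+y)-y'Ay/2\}.$$
We show that $\Phi$ follows $\eta$ over long distances, while its decrease over a short step is controlled by $\bar\xi$.

By (8) and (13), $\Phi(0)=\Psi(0)+\tilde O(\alpha)$, because $\eta(0)=0$ and $\gamma<1$. By Technical tool 2(b), $\Phi(x)-\eta(x)$ is within $\tilde O(n^{-1/9})$ of a copy of $\Phi(0)$. So there is one sequence $1\le K_n=n^{o(1)}$ such that, for every sequence $x$ with $|x|\le n^{o(1)}$,
$$|\Phi(x)-\Phi(0)-\eta(x)|\le K_n\alpha\quad\text{w.o.p.}$$

Take $x=te$ with $1\le t\le n^{o(1)}$. By Technical tool 4 and (9), $E\eta(x)^2\sim\Gamma_{n,r}(x)$. Rosenthal's inequality, with the block variance bound, gives $E\eta(x)^4\le C\Gamma_{n,r}(x)^2$. Since $\eta(x)$ is centred, its negative part satisfies $E\eta(x)^-\ge c\,\Gamma_{n,r}(x)^{1/2}$.

By (9), we can therefore choose $t=n^{o(1)}$, an integer multiple of $n^{-1/18}$, such that
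$$E(\Phi(te)-\Phi(0))^-\ge\alpha.\tag{15}$$

Now put $z=n^{-1/18}e$. Evaluate the supremum in $\Phi(z)$ at $y=\xi^*-z$, and use Technical tool 2(a). This gives
$$\Phi(z)-\Phi(0)\ge z'A\bar\xi-\tilde O(n^{-1/9}).$$
By Technical tool 2(b), each increment $\Phi((k+1)z)-\Phi(kz)$ is within $\tilde O(n^{-1/9})$ of a copy of $\Phi(z)-\Phi(0)$. Summing the expected negative parts of the $tn^{1/18}$ increments,
$$E(\Phi(te)-\Phi(0))^-\le Ct\,\big(E|\bar\xi|+n^{-1/18+o(1)}\big).$$
Compare this with (15). Since $\gamma<1$, we obtain $E|\bar\xi|\ge n^{-\gamma/18-o(1)}$ for every $v>0$. ∎

**Proof of Theorem 3.** By (14), $n^{4/9}(\bar\beta-\beta_0)\to0$ almost surely. The first two assertions then follow from Theorem 1.

By the same theorem, the conditional law of $n^{4/9}(\hat\beta^*-\hat\beta)$ is within $o(1)$ of the law of $(1+v)^{4/9}\xi$ translated by $-n^{4/9}(\hat\beta-\beta_0)$. This translation has a nonconstant limit in distribution, which rules out a nonrandom limit. ∎
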